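# Steering the Known Pixels: Sharp Logarithmic Error Bounds for Diffusion Inpainting with a Fixed Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

LanPaint inpaints by letting the masked pixels follow a pretrained joint score while a guidance rule steers the known pixels. We determine what the best possible steering rule can achieve in finite time. Our samplers follow one trajectory in continuous time with the exact score. They may use any deterministic schedule of denoising, renoising and Langevin phases, and momentum that is at least critically damped. Suppose the masked region lies in a ball of radius $R$, and the Laplacian of the likelihood is bounded by $M$ times the likelihood of the observation. Then the optimal worst-case total variation error in total time $N$ is
$$(1+o(1))\,\frac{MR^2}{8\log N}$$
in every dimension. The lower bound holds even for rules that know the prior and the future noise. A lower bound of the same order holds for first-order discrete schemes with $N$ steps and nonincreasing noise. We also allow differences and gradients of the denoiser to be added to the drift, with their strength charged to the budget. For one known coordinate and a bounded likelihood with relative $k$-th derivative at most $M$, the optimal error is then $(1+o(1))\frac12K_kM(R/\log N)^k$, where $K_k$ is Favard's constant.

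## 1 Introduction

A diffusion model trained on whole images $(x,y)$ can be reused to fill in a masked region $x$ from known pixels $y=y_o$. Many training-free methods leave the update of $x$ untouched and change only what the network is shown in the known region. The replacement method and RePaint show it a noisy copy of $y_o$ (Song et al., 2021; Lugmayr et al., 2022). LanPaint (Zheng, Lan and Wang, 2025) closes the loop: its bidirectional guided (BiG) score moves $y$ in response to $x$, and momentum is added to speed up the inner Langevin iterations.

The exactness theorem of Zheng et al. is conditional on these iterations converging as the noise vanishes. Their experiments show that a better rule for $y$ saves iterations. This raises a question about all such rules at once:

> *If the known pixels may be steered in any way, how accurate can the masked pixels be after time $N$?*

We answer it for single-trajectory samplers with exact scores, deterministic schedules and non-oscillating momentum, on priors whose masked region is bounded. There are two main results.

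1. **Optimal steering.** Under a bound on the Laplacian of the likelihood, worst-case error $\varepsilon$ requires time $\exp((1+o(1))MR^2/8\varepsilon)$, and this time suffices (Theorem 4.1). The optimal sampler holds $y$ at $y_o$ while it mixes. Feedback, momentum and renoising therefore cannot improve even the leading constant. First-order discrete schemes with nonincreasing noise also need exponentially many steps (Theorem 4.2).

2. **Optimal amplified guidance.** Extra smoothness does not improve the order $1/\log N$ for steering. It does help samplers that add denoiser differences or gradients to the drift of $x$. For one known coordinate we find their optimal error, constant included, and it is still only a power of $1/\log N$ (Theorem 4.3).

Section 5 gives a fixed planar prior on which every steering rule is exponentially slower than rejection sampling. It also gives a high-dimensional prior on which both kinds of sampler, with any subexponential budget, choose between two completions almost independently of the observation.

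## 2 Related Works

### 2.1 Bias of Particular Samplers

**Replacement and resampling.** Trippe et al. (2023) show that the replacement method has an irreducible error. Rout et al. (2023) identify and correct a bias of RePaint in a linear model. Mathieu et al. (2023) interpret resampling as Langevin dynamics. Aghapour, Bayraktar and Cohen (2026) bound the error of a projection-based sampler from above, using a conditional mutual information.

**Gradient guidance.** Porteous et al. (2026) analyze the bias of DPS (Chung et al., 2023). Williams et al. (2026) rely on Langevin correctors, which recover the posterior under full equilibration.

The closest lower bound is Theorem 2 of Xu, Zeng, Paisley and Zhao (2026). It concerns plug-in gradient guidance in an ODE, for two Gaussian components and a noisy measurement. If the guidance strength is sublinear in the separation of the components, they receive asymptotically equal mass. We also use the fact that a trajectory commits to one component, a mechanism that Parulekar et al. (2025) describe informally as well. Our setting is noiseless inpainting. Our bounds cover every steering rule, allow Langevin correction and renoising, exclude exponentially large budgets, and are matched by upper bounds. We know of no earlier result with these features.

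### 2.2 Hardness and Positive Results

Gupta et al. (2024) prove that posterior sampling is intractable in high dimension under cryptographic assumptions. Xun, Gupta and Price (2025) give efficient samplers under log-concavity. Our lower bounds concern a restricted family of algorithms, but they are unconditional and already hold in the plane.

Our optimal sampler combines known ingredients. Aghapour et al. (2026) mix on a slice at an intermediate noise level. Bruna and Han (2024) sample a modified law at such a level and then run the unconditional reverse process. The mixing estimate uses reflection coupling (Lindvall and Rogers, 1986; Eberle, 2016). Logarithmic rates are familiar from simulated annealing (Hajek, 1988) and from Gaussian deconvolution (Fan, 1991), whose kernel method we use in Appendix D.

## 3 Background

### 3.1 Priors and Denoisers

Let $x\in\mathbb R^n$ and $y\in\mathbb R^m$. The prior is $p(dx,dy)=\mu(dx)L(y\mid x)\,dy$, where $\mu$ is supported in $\{|x|\le R\}$. Unless stated otherwise we translate $y_o$ to $0$. We assume that $L(0\mid x)$ is positive and $\mu$-integrable. The target is
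$$\pi(dx)\propto\mu(dx)L(0\mid x).$$

We use variance-exploding notation. Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$ in the relevant dimension, and let $p_\sigma=p*\varphi_\sigma$. The masked part of the denoiser is
$$D(x,y,\sigma)=x+\sigma^2\nabla_x\log p_\sigma(x,y).$$
It is the conditional mean of the clean masked region, so $|D|\le R$.

We consider two classes of priors, with $M>0$. The conditions are required for every $x$ in the support of $\mu$.

- $\mathcal P(M)$: the function $L(\cdot\mid x)$ is $C^2$ and bounded, has bounded first and second derivatives, and satisfies $\|\Delta_yL(\cdot\mid x)\|_\infty\le M\,L(0\mid x)$.
- $\mathcal Q_k(M)$, for $m=1$ and an integer $k\ge1$: the $(k-1)$-st derivative of $L(\cdot\mid x)$ is Lipschitz with constant $M\,L(0\mid x)$, and $\|L(\cdot\mid x)\|_\infty\le2L(0\mid x)$.

### 3.2 LanPaint

Measure Langevin time in units of the noise variance, and write $D_{\rm kn}$ for the known part of the denoiser. The BiG dynamics becomes
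$$dx=(D-x)\,dt+\sqrt2\sigma\,dW,\qquad dy=\big(y_o-y-\lambda(D_{\rm kn}-y_o)\big)dt+\sqrt2\sigma\,dW'.$$
The guidance scale $\lambda$ appears only in the equation for $y$. LanPaint runs a momentum version of these equations between steps of the probability-flow ODE. In these units its default image settings give step length $0.15$ and friction $225$ in the masked region.

## 4 Methodology

### 4.1 Steered Samplers

We keep the equation for $x$ and place no condition on $y$. A **steered sampler** starts from $x_0\sim\mathcal N(0,\sigma_0^2I)$ with $\sigma_0\ge R$. It runs through finitely many phases that partition $[0,T]$. The noise level $\sigma_t>0$ is continuous, and each phase is of one of two kinds.

**First-order phase.** For bounded continuous $\kappa_t,\nu_t\ge0$,
$$dx_t=\kappa_t\big(D(x_t,y_t,\sigma_t)-x_t\big)dt+\sqrt{\nu_t}\,dW_t,\qquad \tfrac{d}{dt}\sigma_t^2=\nu_t-2\kappa_t\sigma_t^2.\tag{1}$$
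The second equation says that the network is told the noise level that $x_t$ carries. With $\kappa=1$, the choices $\nu=0,\ \sigma^2,\ 2\sigma^2$ give the ODE, the reverse SDE and Langevin dynamics. Renoising is $\kappa=0$.

**Momentum phase.** Here $\sigma$ is constant, $\kappa_t:=1$, and
$$dx_t=q_t\,dt,\qquad dq_t=\Gamma\big[(D(x_t,y_t,\sigma)-x_t-q_t)\,dt+\sqrt2\sigma\,dW_t\big].\tag{2}$$
The momentum starts from a fresh $\mathcal N(0,\Gamma\sigma^2I)$ sample. We require $\Gamma\ge4$, which is critical damping or more.

The phases and their coefficients are deterministic. The known region $y_t$ is an **arbitrary measurable process**. It may depend on the prior and on all the noise, including the future.

The sampler has **budget $N$** if $\int_0^T\kappa_t\,dt\le N$ and $\sigma_T\le R/\log N$. Its **error** is
$$\mathrm{TV}\big(\mathrm{Law}(x_T),\ \pi*\varphi_{\sigma_T}\big).$$
The continuous-time forms of the replacement method, of RePaint with any jump schedule, and of LanPaint with any $\lambda$ and $\Gamma\ge4$ are steered samplers.

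The following sampler, **clamp–mix–release**, turns out to be optimal. Define $\sigma_-<\sigma_+$ by
$$\frac{R^2}{2\sigma_\pm^2}=\log N\mp\sqrt{\log N}.$$

1. Hold $y=y_o$ and run the ODE for $x$ from $\sigma_0=RN$ to $\sigma_+$.
2. Still holding $y=y_o$, run Langevin dynamics for $x$ for time $N/2$.
3. Run the unconditional reverse SDE for $(x,y)$ down to $\sigma_T=R/N$, and return $x$.

**Theorem 4.1 (Optimal Steering).** *Fix $n,m\ge1$ and $M,R>0$, and let $N\to\infty$.*

*(a) There are priors $p_N\in\mathcal P(M)$ on which every steered sampler with budget $N$ has error at least $(1-o(1))\,MR^2/(8\log N)$.*

*(b) Clamp–mix–release has budget $N$ and error at most $(1+o(1))\,MR^2/(8\log N)$, uniformly over $\mathcal P(M)$ and over $n$ and $m$.*

(Proof in Appendix B.)

The reason for (a) is as follows. When there are two possible completions, $y$ acts on $x$ only through the probability that the network assigns to each. Noise averages this probability over nearby values of $y$. If it peaks at $y_o$, then at level $\sigma$ every input falls short of the peak, and the shortfall can be as large as about $M\sigma^2/4$. The missing probability is available only at lower noise. But below $\sigma^2\approx R^2/(2\log N)$, the trajectory almost never changes completion.

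### 4.2 Discrete Steps

The obstruction does not come from working in continuous time. Consider $N$ network evaluations,
$$x_{j+1}=(1-\eta_j)x_j+\eta_jD(x_j,y_j,\sigma_j)+\sqrt{\nu_j}\,\zeta_j,\qquad x_0\sim\mathcal N(0,\sigma_0^2I),\tag{3}$$
with independent standard Gaussians $\zeta_j$ and arbitrary $y_j$. The numbers $\eta_j\in[0,1]$, $\nu_j\ge0$ and $\sigma_0\ge\dots\ge\sigma_N>0$ are deterministic, and $\sigma_N\le R$. Define the carried noise variance by $V_0=\sigma_0^2$ and $V_{j+1}=(1-\eta_j)^2V_j+\nu_j$. We require $\sigma_j^2/2\le V_j\le2\sigma_j^2$.

This covers DDIM and DDPM steps, Euler–Maruyama Langevin steps of length at most one, and an Euler step followed by renoising to the same level.

**Theorem 4.2 (Discrete Lower Bound).** *There is an absolute constant $c>0$ with the following property. For fixed $n,m,M,R$ and all large $N$, there is a prior in $\mathcal P(M)$ on which every scheme (3) satisfying these conditions has*
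$$\mathrm{TV}\big(\mathrm{Law}(x_N),\pi*\varphi_{\sigma_N}\big)\ge c\,\frac{MR^2}{\log N}.$$

(Proof in Appendix C.)

### 4.3 Amplified Guidance

To do better, a sampler with a fixed schedule must change the equation for $x$. Define the sensitivity of the denoiser to the known region by
$$S(x,\sigma)=\sup_{y,y'}|D(x,y,\sigma)-D(x,y',\sigma)|+R\,\sup_y\|\partial_yD(x,y,\sigma)\|_{\rm op}.$$
An **amplified sampler** may replace $D$ by $D+u_t$ in its first-order phases. Here $u_t$ is any measurable process with $|u_t|\le w_tS(x_t,\sigma_t)$, for a bounded deterministic strength $w_t\ge0$. We set $w_t=0$ in momentum phases. The budget condition on $\kappa$ becomes
$$\int_0^T\kappa_t(1+w_t)\,dt\le N.$$

This permits extrapolation between denoiser outputs at different values of $y$. It also permits the normalized gradient $\nabla_x|y_o-D_{\rm kn}|$ used by DPS. Indeed, the Jacobian of the joint denoiser is symmetric, so this gradient is $\partial_yD$ applied to a unit vector.

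Favard's constants are $K_k=\frac4\pi\sum_{j\ge0}(-1)^{j(k+1)}(2j+1)^{-k-1}$. For example, $K_1=\pi/2$ and $K_2=\pi^2/8$.

**Theorem 4.3 (Optimal Amplified Guidance).** *Fix $m=1$, integers $n,k\ge1$, and $M,R>0$. Let $N\to\infty$ and put $e_N=\frac12K_kM(R/\log N)^k$.*

*(a) There are priors $p_N\in\mathcal Q_k(M)$ on which every amplified sampler with budget $N$ has error at least $(1-o(1))e_N$.*

*(b) An amplified sampler with budget $N$, which accesses the prior only through its joint score, has error at most $(1+o(1))e_N$ uniformly over $\mathcal Q_k(M)$.*

*(c) There are priors in $\mathcal Q_k(M)$ on which every steered sampler with budget $N$ has error at least $c(M,R)/\log N$ for large $N$, where $c(M,R)>0$.*

(Proof in Appendix D.)

The rate comes from a trade-off. At level $\sigma$, a frequency $\omega$ in the likelihood is damped by $e^{-\omega^2\sigma^2/2}$, while changes of completion occur at a rate of about $e^{-R^2/2\sigma^2}$. The product never exceeds $e^{-R\omega}$. A budget $N$ therefore resolves frequencies up to $(\log N)/R$ and no further.

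## 5 Examples

### 5.1 Two Textures: A Fixed Prior

The hard prior need not depend on $N$. Let $n=m=1$ and $y_o=0$, and take
$$p=\tfrac12\,\delta_R\otimes\mathcal N(0,1)+\tfrac12\,\delta_{-R}\otimes\mathcal N(0,4).\tag{4}$$
The target gives probability $2/3$ to $x=R$.

**Proposition 5.1.** *For the prior (4), the least error of a steered sampler with budget $N$ and $\sigma_0\ge RN$ is $(1+o(1))\,R^2/(24\log N)$.* (Proof in Appendix E.)

By contrast, drawing unconditional samples until $|y|\le\sqrt\varepsilon$ gives error $O(\varepsilon)$ after $O(\varepsilon^{-1/2})$ draws on average.

This example also shows how much room the BiG score leaves. At level $\sigma$, LanPaint aims at the law
$$q_{\lambda,\sigma}(x,y)\propto p_\sigma(x\mid y)\,\varphi_\sigma(y)^{1+\lambda}\,p_\sigma(y)^{-\lambda},\qquad\lambda>-1.$$
Appendix E shows that this law underweights the component at $R$ by
$$\Big(\frac{2+\lambda}{1+\lambda}+o(1)\Big)\frac{\sigma^2}{12},\tag{5}$$
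whereas the best input $y$ underweights it by $(1+o(1))\sigma^2/12$. The ratio is $2$ at $\lambda=0$ and $10/9$ at LanPaint's default $\lambda=8$. This compares targets at a given noise level. It is not a convergence result for the BiG dynamics.

### 5.2 High Dimension: Every Observation

Let $n=m=d$ and $y\sim\mathcal N(0,I_d)$. Given $y$, let $x=\pm(1,\dots,1)$ with probabilities $\frac12\pm\frac14\cos(y_1+\dots+y_d)$. Thus $R=\sqrt d$.

**Proposition 5.2.** *For this prior, every observation, and every amplified sampler with budget $N$,*
$$\Big|\Pr\Big(\sum_ix_{T,i}>0\Big)-\frac12\Big|\le160\,N\,d^{3/2}e^{-d/2}.$$

(Proof in Appendix E.)

For $N\le e^{0.49d}$ and large $d$, the error averaged over observations from the prior is therefore bounded away from zero.

## Limitation and Future Work

The lower bounds do not cover schedules that react to the trajectory, rejection steps or interacting particles. Section 5.1 shows that rejection can be exponentially faster. The comparison argument needs $\Gamma\ge4$. Theorem 4.2 does not cover multistep or discrete momentum solvers, including LanPaint's implemented solver, and its constant is not sharp.

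The upper bounds are in continuous time. The sampler in Theorem 4.3(b) integrates the score over $y$, and the budget does not count those evaluations.

The hard priors have well-separated completions. Apart from Proposition 5.2, the lower bounds concern a chosen observation. They say nothing about perceptual quality. Sharp rates averaged over observations, and the constant in Theorem 4.3 for $m>1$, remain open.

## Appendix A: How Much Mass Guidance Can Move

### A.1 Two-Point Priors

For $|b|<1$, put mass $(1\pm b)/2$ at $\pm R\in\mathbb R$. With $h=Rx/\sigma^2$, the noised density and the denoiser are
$$p^b_\sigma(x)=\varphi_\sigma(x)e^{-R^2/2\sigma^2}(\cosh h+b\sinh h),\qquad D^b(x,\sigma)=R\,\frac{\tanh h+b}{1+b\tanh h}.$$
The function $D^b$ increases in both $x$ and $b$. Let
$$J(\sigma)=(R/\sigma)\,e^{-R^2/2\sigma^2},$$
which increases on $(0,R]$. For $|b|\le\frac12$ we have $\frac{\sqrt3}2\le\cosh h+b\sinh h\le\frac32\cosh h$, and
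$$\partial_bD^b\le4R\operatorname{sech}^2h,\qquad R\operatorname{sech}^2h\cdot p^b_\sigma\le0.6\,J(\sigma),\qquad\varphi_\sigma\le2p^b_\sigma\ \text{ if }\sigma\ge R.\tag{6}$$

A *two-point prior* has $x=\pm Re_1$ with joint density $\frac12g(y)(1\pm b(y))$, where $g$ is a probability density. Its denoiser is
$$D(x,y,\sigma)=D^{b_\sigma(y)}(x\cdot e_1,\sigma)\,e_1,\qquad b_\sigma=\frac{(gb)*\varphi_\sigma}{g*\varphi_\sigma}.$$
For these priors we write $x_t$ and $u_t$ for first coordinates. Let $\theta=\Pr(|\mathcal N(0,\sigma_T^2)|<R)$, which tends to $1$ uniformly over samplers with budget $N$. The noised target gives the half-space $\{x\ge0\}$ probability
$$\tfrac12+\tfrac12\theta\,b(0).\tag{7}$$

If $g=\varphi_v$, Gaussian conditioning gives, for a standard Gaussian vector $\zeta$,
$$b_\sigma(y)=\mathbb E\,b(\alpha y+s\zeta),\qquad\alpha=\frac{v^2}{v^2+\sigma^2},\qquad\frac1{s^2}=\frac1{\sigma^2}+\frac1{v^2}.\tag{8}$$
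Note that $s=s(\sigma)$ is increasing and $s\sim\sigma$ as $\sigma\to0$.

### A.2 The Leakage Inequality

**Lemma A.1.** *Consider an amplified sampler on a two-point prior. Suppose its input satisfies, at all times,*
$$D^{b_{\sigma_t}(y_t)}(x_t,\sigma_t)+u_t\le\bar D_t(x_t),\qquad\bar D_t(x):=D^{\beta_t}(x,\sigma_t)+\gamma_tR\operatorname{sech}^2(Rx/\sigma_t^2).$$
*Here $\beta_t\in[-\frac12,\frac12]$ and $\gamma_t\ge0$ are deterministic, bounded and measurable, and $\gamma_t=0$ in momentum phases. Fix $|b_*|\le\frac12$, and let $X$ follow the same schedule and initial law with input $D^{b_*}$. Then $X_T$ has a density, and*
$$\Pr(x_T\ge0)\le\Pr(X_T\ge0)+10\int_0^T\kappa_t\big((\beta_t-b_*)_++\gamma_t\big)J(\sigma_t)\,dt.$$

*Proof.* Let $\bar X$ follow the schedule with input $\bar D_t$. Drive $x$, $X$ and $\bar X$ by the same initial value, Brownian motion and fresh momenta.

**Step 1: order.** In a momentum phase let $\Gamma_1\ge\Gamma_2$ be the roots of $r^2-\Gamma r+\Gamma=0$. Since $\Gamma\ge4$, they are real and $0<\Gamma_2\le2$. With $\xi=x+q/\Gamma_1$, equation (2) becomes
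$$dx=\Gamma_1(\xi-x)\,dt,\qquad d\xi=\Gamma_2(\text{input}-\xi)\,dt+\sqrt2\,\Gamma_2\sigma\,dW.$$

The noise is additive in every phase. For a fixed realization, subtracting it leaves an ordinary differential equation. With input $\bar D_t$, this equation is smooth and globally Lipschitz in the state. In first-order phases it is scalar. In momentum phases it is cooperative, because $\bar D_t$ is then increasing in $x$. The maps $x\mapsto(x,x+q/\Gamma_1)$ and $(x,\xi)\mapsto x$ between phases also preserve order.

The comparison theorem for such equations gives two facts: the flow of $\bar X$ is nondecreasing in each coordinate, and $x_T\le\bar X_T$. This argument is pathwise, so $y_t$ and $u_t$ need not be adapted.

**Step 2: the law of $X$.** Suppose first that $X_0\sim p^{b_*}_{\sigma_0}$. Substituting $p=p^{b_*}_{\sigma_t}$ in the Fokker–Planck equation of (1) gives $\partial_tp=\frac12(\nu_t-2\kappa_t\sigma_t^2)p''$, which holds by the heat equation. In a momentum phase, $p^{b_*}_\sigma\otimes\mathcal N(0,\Gamma\sigma^2)$ is stationary for $(X,q)$. So these are the laws at all times.

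The actual initial density is at most $2p^{b_*}_{\sigma_0}$, by (6). Markov evolution preserves this domination, so the actual laws are at most twice those just described.

**Step 3: interpolation.** Let $f:\mathbb R\to[0,1]$ be smooth and nondecreasing. Let $U_t$ be $f(\bar X_T)$, viewed as a random function of the state from which $\bar X$ is restarted at time $t$. The nonlinear variation-of-constants formula of Alekseev and Gröbner, applied pathwise in each phase, gives
$$f(\bar X_T)-f(X_T)=\int_0^T\big(\bar D_t(X_t)-D^{b_*}(X_t,\sigma_t)\big)\,\mathcal DU_t\;dt.$$
Here $\mathcal D=\kappa_t\partial_x$ in first-order phases and $\mathcal D=\Gamma_2\partial_\xi$ in momentum phases, evaluated at the state of $X$.

The function $U_t$ depends only on the noise after time $t$, so it is independent of that state. By Step 1 it is nondecreasing in each coordinate, with values in $[0,1]$. Hence $\int\partial_xU_t\,dx\le1$ in a first-order phase. In a momentum phase, for each $q$,
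$$\int\partial_\xi U_t(x,x+q/\Gamma_1)\,dx\le\int\frac d{dx}U_t(x,x+q/\Gamma_1)\,dx\le1.$$
Taking expectations, and using Step 2 and $\Gamma_2\le2$, we obtain
$$\mathbb Ef(\bar X_T)-\mathbb Ef(X_T)\le4\int_0^T\kappa_t\sup_x\big[(\bar D_t-D^{b_*})_+\,p^{b_*}_{\sigma_t}\big]dt.$$
By (6), the supremum is at most $0.6\,(4(\beta_t-b_*)_++\gamma_t)J(\sigma_t)$. Finally, use $x_T\le\bar X_T$ and let $f$ decrease to $\mathbf 1_{[0,\infty)}$. ∎

If $b_*=0$, then $\Pr(X_T\ge0)=\frac12$ by symmetry. In general, $\mathrm{TV}(\varphi_{\sigma_0},p^{b_*}_{\sigma_0})\le R/\sigma_0$, so Step 2 gives
$$\Pr(X_T\ge0)\le\tfrac12+\tfrac12\theta b_*+R/\sigma_0.\tag{9}$$

### A.3 The Resolution Limit

**Lemma A.2.** *Take a two-point prior with $g=\varphi_v$ and $|b|\le\frac12$. Suppose that $R\omega\ge1$ and that*
$$\|b_\sigma\|_\infty+R\|\nabla b_\sigma\|_\infty\le\epsilon(\sigma):=Ae^{-\omega^2s(\sigma)^2/2}\quad\text{for all }\sigma>0.$$
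*Then every amplified sampler with budget $N$ satisfies*
$$\big|\Pr(x_T>0)-\tfrac12\big|\le160\,AN\sqrt{R\omega}\,\exp\Big(\frac{R^2}{2v^2}-R\omega\Big).$$

*Proof.* By (6), $S\le8\epsilon(\sigma)R\operatorname{sech}^2h$. Apply Lemma A.1 with $b_*=0$, $\beta_t=\|b_{\sigma_t}\|_\infty$ and $\gamma_t=8w_t\epsilon(\sigma_t)$. This gives
$$\Pr(x_T\ge0)\le\tfrac12+80N\sup_\sigma\epsilon(\sigma)J(\sigma).$$
The same bound holds for $\Pr(x_T\le0)$ by reflection.

By (8), $J(\sigma)\le e^{R^2/2v^2}J(s)$. It remains to show that
$$e^{-\omega^2s^2/2}J(s)\le2\sqrt{R\omega}\,e^{-R\omega}.$$
If $R/s\le2\sqrt{R\omega}$, this follows from $\omega^2s^2+R^2/s^2\ge2R\omega$. Otherwise it follows because $re^{-r^2/2}$ decreases for $r\ge1$. ∎

## Appendix B: Proof of Theorem 4.1

### B.1 Lower Bound

Fix $a\in(0,\frac14]$, $\omega>0$ and $v\ge1$. Take the two-point prior with
$$g=\varphi_v,\qquad b(y)=a\big(\cos\omega y_1-e^{-\omega^2s(\sigma_-)^2/2}\big).\tag{10}$$
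Then $|b|\le2a\le\frac12$ and $0\le b(0)\le a$. By (8),
$$b_\sigma(y)=a\big(e^{-\omega^2s(\sigma)^2/2}\cos(\alpha\omega y_1)-e^{-\omega^2s(\sigma_-)^2/2}\big).$$
So $b_\sigma(y)\le0$ for **every** $y$ whenever $\sigma\ge\sigma_-$.

Apply Lemma A.1 with $b_*=0$, $\gamma_t=0$ and $\beta_t=\frac12\mathbf 1\{\sigma_t<\sigma_-\}$. Every steered sampler with budget $N$ satisfies
$$\Pr(x_T\ge0)\le\tfrac12+5NJ(\sigma_-).$$
Moreover $NJ(\sigma_-)=O(\sqrt{\log N}\,e^{-\sqrt{\log N}})=o(1/\log N)$. Since $b(0)\sim a\omega^2\sigma_-^2/2$, comparison with (7) gives
$$\text{error}\ge(1-o(1))\,\frac{a\omega^2R^2}{8\log N}.\tag{11}$$

The likelihoods are proportional to $g(1\pm b)$. These functions are at least $(1-a)g(0)$ at the origin. By the product rule,
$$\|\Delta(g(1\pm b))\|_\infty\le g(0)\,(a\omega^2+C/v),$$
where $C$ depends only on $a,\omega,m$. Choose $a\omega^2=(1-2a)M$, and then choose $v$ so that $C/v\le aM$. The prior now lies in $\mathcal P(M)$ for every $N$. Letting $a\to0$ sufficiently slowly with $N$ proves (a).

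### B.2 Two Lemmas

For a probability measure $\rho$ on $\{|x|\le R\}$, let $D_\rho(x,\sigma)=x+\sigma^2\nabla\log(\rho*\varphi_\sigma)(x)$.

**Lemma B.1.** *Let $x_0=\sigma\zeta+Z$, where $\zeta$ is standard Gaussian and $|Z|\le R$. The two may be dependent. If $dx=(D_\rho(x,\sigma)-x)\,dt+\sqrt2\sigma\,dW$ with $W$ independent of $(\zeta,Z)$, then*
$$\mathrm{TV}\big(\mathrm{Law}(x_\tau),\rho*\varphi_\sigma\big)\le\sqrt{2\pi}\,\frac R\sigma\,\frac{e^{R^2/2\sigma^2}}\tau.$$

*Proof.* Start a stationary copy from $x_0'=\sigma\zeta+Z'$, with an independent $Z'\sim\rho$. Then $|x_0-x_0'|\le2R$. Couple the two processes by reflection until they meet, and run them together afterwards. Before the meeting, $r=|x-x'|$ has noise $2\sqrt2\sigma\,dB$ and drift at most $2R-r$, because $|D_\rho|\le R$.

Define $f(0)=0$ and
$$f'(r)=\frac1{4\sigma^2}e^{(r-2R)^2/8\sigma^2}\int_r^\infty e^{-(r'-2R)^2/8\sigma^2}dr'.$$
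Then $f'>0$ and $4\sigma^2f''+(2R-r)f'=-1$. By Itô's formula and localization, the expected meeting time is at most $f(2R)$. On $[0,2R]$ we have $f'\le(4\sigma^2)^{-1}e^{R^2/2\sigma^2}\sqrt{8\pi}\,\sigma$. Markov's inequality completes the proof. ∎

**Lemma B.2.** *If $d\rho/d\pi$ is proportional to a function $r$ with values in $[1-\delta,1+\delta]$, where $\delta<1$, then $\mathrm{TV}(\rho,\pi)\le\delta/(2(1-\delta))$.*

*Proof.* The distance equals $\mathbb E_\pi|r-\mathbb E_\pi r|/(2\mathbb E_\pi r)$, and the standard deviation of $r$ is at most $\delta$. ∎

### B.3 Upper Bound

The three steps take time $N/2+O(\log N)\le N$. Put $\sigma=\sigma_+$, $L_\sigma(\cdot\mid x)=L(\cdot\mid x)*\varphi_\sigma$, and
$$\pi_\sigma(dx)\propto\mu(dx)L_\sigma(0\mid x).$$
Then $p_\sigma(x,0)\propto(\pi_\sigma*\varphi_\sigma)(x)$, so $D(x,0,\sigma)=D_{\pi_\sigma}(x,\sigma)$.

**Clamp and mix.** In the first step $\sigma_t=\sigma_0e^{-t}$ and $x_t=e^{-t}x_0+\int_0^te^{-(t-t')}D\,dt'$. Its output therefore has the form required by Lemma B.1. After the second step, the law of $x$ is within $O(\sqrt{\log N}e^{-\sqrt{\log N}})$ of $\pi_\sigma*\varphi_\sigma$.

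**Release.** Up to a time change, the joint reverse SDE is the Doob transform of Brownian motion by the positive heat solution $p_\sigma$. From every starting point $z$, its transition density is
$$\varphi_r(z-z')\,p_{\sigma_T}(z')/p_\sigma(z),\qquad r^2=\sigma^2-\sigma_T^2.$$
Start it at $z=(x,0)$, where $x$ has density proportional to $p_\sigma(x,0)$. Integrating over $x$ and $y'$ shows that the output density is proportional to
$$\int\varphi_r(y')\,p_{\sigma_T}(x',y')\,dy'=\int\varphi_{\sigma_T}(x'-x'')L_\sigma(0\mid x'')\,\mu(dx'').$$
After normalization this is $\pi_\sigma*\varphi_{\sigma_T}$. Markov kernels contract total variation, so
$$\text{error}\le\mathrm{TV}(\pi_{\sigma_+},\pi)+o(1/\log N).\tag{12}$$

**Bias.** For a prior in $\mathcal P(M)$, the heat equation gives $|L_\sigma(0\mid x)-L(0\mid x)|\le\frac12M\sigma^2L(0\mid x)$. By Lemma B.2,
$$\mathrm{TV}(\pi_{\sigma_+},\pi)\le(1+o(1))\frac{M\sigma_+^2}4=(1+o(1))\frac{MR^2}{8\log N}.$$
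None of these estimates depends on $n$ or $m$. This proves (b). ∎

## Appendix C: Proof of Theorem 4.2

A discrete scheme can reach the boundary between two completions at very low noise. We therefore shield that boundary with two further atoms that carry no information about $y$.

**The prior.** By dilation assume $R=1$, which replaces $M$ by $MR^2$. Put
$$r=\tfrac1{10},\qquad\sigma_*^2=\frac{r^2}{192\log N}.$$
Take $g$ and $b$ from (10) with $a=\frac14$, $a\omega^2=M/2$, and $\sigma_*$ in place of $\sigma_-$. Give each of $x=\pm re_1$ the joint density $g/4$, and give $x=\pm e_1$ the joint density $g(1\pm b)/4$. As in B.1, the prior lies in $\mathcal P(M)$ for a large fixed $v$, and $b_\sigma\le0$ for $\sigma\ge\sigma_*$. We again follow only the first coordinate of $x$.

The denoiser is $G^{b_\sigma(y)}(x,\sigma)$, where $G^b$ is the denoiser for weights $(1-b,1,1,1+b)/4$ on $(-1,-r,r,1)$. It increases in $x$ and in $b$. For all sufficiently small $\sigma$, two further facts hold.

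(i) If $|b|\le\frac12$, then $G^b\ge r/2$ on $[r/4,\infty)$ and $G^b\le-r/2$ on $(-\infty,-r/4]$.

(ii) If $|x|\le r$, then $G^{1/2}(x,\sigma)\le G^0(x+e^{-1/4\sigma^2},\sigma)$.

Fact (i) holds because $G^b(\pm r/4,\sigma)\to\pm r$ uniformly in $|b|\le\frac12$. For (ii), differentiation gives, for $|x|\le r$,
$$\partial_bG^b\le\frac{2\varphi_\sigma(1-|x|)}{\varphi_\sigma(r-|x|)}\le2e^{-(1-r)^2/2\sigma^2}.$$
Hence $G^{1/2}-G^0\le e^{-0.4/\sigma^2}$. Also, $\sigma^2\partial_xG^0$ is the posterior variance, and the posterior weight of $\pm r$ is at least $\frac14e^{-(x\mp r)^2/2\sigma^2}$. So for $|x|\le2r$,
$$\sigma^2\partial_xG^0\ge\frac{(2r)^2}{16}e^{-0.05/\sigma^2}.$$
Since $0.05+0.25<0.4$, fact (ii) follows.

**Comparison chains.** Let $j_*$ be the first index with $\sigma_j<\sigma_*$, or $N$ if there is none. Put $\delta_j=0$ for $j<j_*$ and $\delta_j=e^{-1/4\sigma_j^2}$ for $j_*\le j<N$. Let $T_j(x)=(1-\eta_j)x+\eta_jG^0(x,\sigma_j)$. Starting from $X_0=Z_0=x_0$, define
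$$X_{j+1}=T_j(X_j)+\sqrt{\nu_j}\,\zeta_j,\qquad Z_{j+1}=T_j(Z_j+\delta_j)+\sqrt{\nu_j}\,\zeta_j.$$

**From $x$ to $Z$.** For $j_*\le i<j\le N$, the noise accumulated between steps $i$ and $j$ is
$$\sum_{l=i}^{j-1}\sqrt{\nu_l}\,\zeta_l\prod_{l<l'<j}(1-\eta_{l'}).$$
Its variance is at most $V_j\le2\sigma_*^2$. Let $E$ be the event that all these sums have absolute value at most $r/4$. Then
$$\Pr(E^c)\le2N^2e^{-r^2/64\sigma_*^2}=2/N.$$

Each $x_j$ is a convex combination of $x_i$ and the intervening denoiser values, plus this noise. On $E$, fact (i) and induction show that $x_i\ge r$ for some $i\ge j_*$ implies $x_j\ge r/4$ for all $j\ge i$. The same holds for $Z$, since its shifts are nonnegative. Likewise, $x_i\le-r$ implies $x_j\le-r/4$ for all $j\ge i$.

Moreover, $x_j\le Z_j$ up to and including the first $i\ge j_*$ with $|x_i|\ge r$, or up to $N$ if there is none. This uses $b_\sigma\le0$ before $j_*$ and fact (ii) afterwards. In every case, on $E$, the inequality $x_N>0$ implies $Z_N>0$.

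**From $Z$ to $X$.** For $j<N$, the variance $V_j$ is a sum of at most $N$ squared coefficients, one for each of the standard Gaussians $x_0/\sigma_0,\zeta_0,\dots,\zeta_{j-1}$. One coefficient is at least $\sigma_j/\sqrt{2N}$. Since $T_l'\ge1-\eta_l$, the derivative of $X_j$ in that Gaussian is at least as large. Conditioning on the other Gaussians shows that $X_j$ has density at most $\sqrt N/\sigma_j$.

Now delete the shifts from $Z$ one at a time, earliest first. Deleting the $j$-th changes the output from $\Psi(X_j+\delta_j)$ to $\Psi(X_j)$, where $\Psi$ is nondecreasing and independent of $X_j$. This changes the probability of a positive output by at most $\delta_j\sqrt N/\sigma_j$. Since $X_N$ is symmetric,
$$\Pr(x_N>0)\le\frac12+\frac2N+N^{3/2}\sup_{\sigma\le\sigma_*}\frac{e^{-1/4\sigma^2}}\sigma\le\frac12+\frac3N$$
for large $N$.

The noised target gives $\{x>0\}$ probability
$$\tfrac12+\tfrac14b(0)\Pr\big(|\mathcal N(0,\sigma_N^2)|<1\big)\ge\tfrac12+\tfrac18b(0).$$
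Since $b(0)\sim M\sigma_*^2/4$, the theorem follows. ∎

## Appendix D: Proof of Theorem 4.3

Constants $C$ in this appendix depend only on $k,M,R$.

### D.1 Lower Bounds

The Euler spline
$$E(y)=\frac4\pi\sum_{j\ge0}(-1)^{j(k+1)}\frac{\cos((2j+1)y)}{(2j+1)^{k+1}}$$
has $E(0)=K_k$. Its $k$-th derivative is $\pm\operatorname{sgn}\cos y$ or $\pm\operatorname{sgn}\sin y$ almost everywhere. Fix $\varepsilon\in(0,1)$, and take the two-point prior with $g=\varphi_v$ and
$$b(y)=aE(\omega y),\qquad R\omega=\log N+\sqrt{\log N},\qquad a=(1-\varepsilon)M\omega^{-k}.$$

The derivatives of $b$ of order below $k$ are bounded uniformly for large $N$. For $v\ge1$, Leibniz's rule therefore gives
$$\|(g(1\pm b))^{(k)}\|_\infty\le g(0)\big((1-\varepsilon)M+C/v\big).$$
Fix $v$ with $C/v\le\varepsilon M/2$. Since $\|b\|_\infty\to0$, the prior lies in $\mathcal Q_k(M)$ for large $N$.

By (8), passing from $b$ to $b_\sigma$ replaces $y$ by $\alpha y$ and multiplies the $j$-th term by $e^{-(2j+1)^2\omega^2s^2/2}$. Hence
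$$\|b_\sigma\|_\infty\le Cae^{-\omega^2s^2/2},\qquad\|b_\sigma'\|_\infty\le Ca\omega\,e^{-\omega^2s^2/2}.$$
For the derivative, use the series when $\omega s\ge1$, and $\|b'_\sigma\|_\infty\le\|b'\|_\infty$ otherwise. Lemma A.2 now gives
$$\big|\Pr(x_T>0)-\tfrac12\big|\le Ca(\log N)^{3/2}e^{-\sqrt{\log N}}=o(a).$$
By (7), the error is at least $(1-o(1))K_ka/2$. Letting $\varepsilon\to0$ sufficiently slowly proves (a).

For (c), use (10) with $\omega=1$ and $a=\min(M/2,1/4)$. The ratio of each likelihood to its value at $0$ is at most $(1+2a)/(1-a)\le2$. The corresponding ratio for its $k$-th derivative is at most $(a+C/v)/(1-a)$, which is at most $M$ for large $v$. So the prior lies in $\mathcal Q_k(M)$, and (11) applies.

### D.2 Upper Bound

We use the Akhiezer–Krein–Favard theorem on the line, in its linear form (Krein, 1938; Akhiezer, 1956).

> For each integer $k\ge1$ there is a real kernel $F_1\in L^1(\mathbb R)$, with Fourier transform supported in $[-1,1]$, such that $\|f-F_1*f\|_\infty\le K_k\|f^{(k)}\|_\infty$ for every bounded $f$ whose $(k-1)$-st derivative is Lipschitz.

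**A band-limited target.** Put
$$R\Omega=\log N-\sqrt{\log N},\qquad\sigma_*^2=R/\Omega,\qquad F(y)=\Omega F_1(\Omega y),\qquad\delta=K_kM\Omega^{-k}.$$
Take $N$ large enough that $\Omega\ge1$, $\sigma_*\le R$ and $\delta\le\frac12$. The function $\ell(x)=(F*L(\cdot\mid x))(0)$ satisfies $|\ell(x)/L(0\mid x)-1|\le\delta$. So $\rho(dx)\propto\ell(x)\mu(dx)$ is a probability measure. By Lemma B.2,
$$\mathrm{TV}(\rho,\pi)\le(1+o(1))e_N.$$

**Deconvolution.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $\sigma\le\sigma_*$, define $H_\sigma$ by
$$\hat H_\sigma(\xi)=e^{\sigma^2\xi^2/2}\chi(|\xi|-\Omega).$$
On the support of $\hat H_\sigma$ we have $\sigma^2\xi^2/2\le R\Omega/2+C$ and $\sigma^2|\xi|\le2R$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\|H_\sigma\|_1\le C\big(\|\hat H_\sigma\|_2+\|\hat H_\sigma'\|_2\big)\le C\sqrt\Omega\,e^{R\Omega/2}.$$

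The kernel $B_\sigma=F*H_\sigma$ satisfies $B_\sigma*\varphi_\sigma=F$. Consequently,
$$\int B_\sigma(-y)\,p_\sigma(x,y)\,dy=\int\varphi_\sigma(x-x')\,\ell(x')\,\mu(dx').\tag{13}$$
Let $\Lambda_{x,\sigma}(dy)$ be $B_\sigma(-y)p_\sigma(x,y)\,dy$ divided by this positive quantity. It is a signed measure of mass one. Differentiating (13) in $x$ gives
$$D_\rho(x,\sigma)=\int D(x,y,\sigma)\,\Lambda_{x,\sigma}(dy).$$
The measure $\Lambda_{x,\sigma}$ is determined by the joint score, because $p_\sigma(x,y)/p_\sigma(x,0)=\exp\int_0^y\partial_{y'}\log p_\sigma(x,y')\,dy'$.

Since $\|L(\cdot\mid x')\|_\infty\le2L(0\mid x')\le4\ell(x')$, the density $p_\sigma(x,y)$ is at most four times the right side of (13). Thus the total variation norm of $\Lambda_{x,\sigma}$ is at most $4\|B_\sigma\|_1\le w:=C\sqrt\Omega\,e^{R\Omega/2}$. It follows that
$$|D_\rho(x,\sigma)-D(x,0,\sigma)|\le w\,S(x,\sigma).$$
An amplified sampler with $y_t=0$ and strength $w$ can therefore use the input $D_\rho$ at every level $\sigma\le\sigma_*$.

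**The sampler.**

1. Run the ODE with $y=0$ and no amplification from $\sigma_0=R$ to $\sigma_*$.
2. Run Langevin dynamics with input $D_\rho$ for time $\tau=\exp\big(\frac12R\Omega+\frac12\sqrt{\log N}\big)$.
3. Run the ODE with input $D_\rho$ down to $\sigma_T=R/N$.

The budget used is
$$O\big((1+w)(\tau+\log N)\big)=O\big(N\sqrt{\log N}\,e^{-\sqrt{\log N}/2}\big),$$
which is at most $N$ for large $N$. Since $R^2/2\sigma_*^2=R\Omega/2$, Lemma B.1 bounds the mixing error by $C\sqrt{\log N}\,e^{-\sqrt{\log N}/2}=o(e_N)$. The last step transports $\rho*\varphi_{\sigma_*}$ exactly to $\rho*\varphi_{\sigma_T}$. The error is thus at most $\mathrm{TV}(\rho,\pi)+o(e_N)$, which proves (b). ∎

## Appendix E: Proofs for the Examples

**Proposition 5.1.** The prior (4) is a two-point prior. Let $P_\sigma(y)=(1+b_\sigma(y))/2$ be the probability of $x=R$ given a noisy value $y$. Then
$$\frac{P_\sigma(y)}{1-P_\sigma(y)}=\sqrt{\frac{4+\sigma^2}{1+\sigma^2}}\,\exp\Big(-\frac{3y^2}{2(1+\sigma^2)(4+\sigma^2)}\Big).$$
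So $b_\sigma(y)\le b_\sigma(0)\in(0,\frac13]$, and $b_\sigma(0)$ decreases in $\sigma$. Taylor expansion gives
$$P_\sigma(y)=\frac23-\frac{\sigma^2+y^2}{12}+O(\sigma^4+y^4).\tag{14}$$

Apply Lemma A.1 with $\beta_t=b_{\sigma_t}(0)$, $\gamma_t=0$ and $b_*=b_{\sigma_-}(0)$. By (7) and (9), the error is at least
$$\theta\Big(\frac23-P_{\sigma_-}(0)\Big)-\frac1N-10NJ(\sigma_-)=(1+o(1))\frac{R^2}{24\log N}.$$
Inequality (12) gives the matching upper bound, because $\mathrm{TV}(\pi_{\sigma_+},\pi)=\frac23-P_{\sigma_+}(0)$. ∎

The claim about rejection sampling follows from (14) at $\sigma=0$.

**Equation (5).** Under $q_{\lambda,\sigma}$, the variable $\tilde y=y/\sigma$ has density proportional to $e^{-(1+\lambda)\tilde y^2/2}p_\sigma(\sigma\tilde y)^{-\lambda}$. For $\sigma\le1$, the last factor is at most $C_\lambda e^{C_\lambda\sigma^2\tilde y^2}$, and it tends to a positive constant as $\sigma\to0$. Dominated convergence gives $\mathbb Ey^2\sim\sigma^2/(1+\lambda)$ and $\mathbb Ey^4=O(\sigma^4)$. The weight of the component at $R$ is $\mathbb EP_\sigma(y)$, so (14) gives (5). ∎

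**Proposition 5.2.** After a rotation of $x$, this is a two-point prior with $v=1$, $R=\sqrt d$ and $b(y)=\frac12\cos(y_1+\dots+y_d)$. By (8),
$$b_\sigma(y)=\tfrac12e^{-ds^2/2}\cos\big(\alpha(y_1+\dots+y_d)\big).$$
Lemma A.2 applies with $\omega=\sqrt d$ and $A=(1+d)/2\le d$. Its conclusion does not involve the observation, and it gives the stated bound. ∎
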